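# Time–Storage Tradeoffs for General Multivariate Polynomial Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m,n\ge1$ and a function $f:\mathbb R^m\to\mathbb R$, the *polynomial interpolation problem* (PIP) asks for $N=\binom{m+n}{m}$ nodes that determine an interpolant of degree $\le n$, and for its monomial coefficients. Hecht, Cheeseman, Hoffmann and Sbalzarini solve it in $O(N^2)$ time with $O(mN)$ storage. We study how far the two bounds can be lowered together, in exact arithmetic and with write-only output. In fixed dimension, every algorithm with $S$ real registers and piecewise $C^1$ operations needs $\Omega(N^2/S)$ evaluations of $f$, however it chooses the nodes. We give an algorithm that attains this bound, with only a logarithmic loss in time. In particular, quadratic time is achievable with constant storage, and is then optimal. For arbitrary $m,n,S$ we prove an explicit lower bound. As $\min(m,n)\to\infty$, it is sharp up to $N^{o(1)}$ for interpolation in Newton form and for recovering the monomial coefficients of a polynomial $f$. It is sharp in the same sense for the PIP itself if $m/n\to0$, $m/n\to\infty$, or $S=N^{o(1)}$.

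## 1. Introduction

A polynomial of degree $\le n$ in $m$ variables has $N=N(m,n):=\binom{m+n}{m}$ coefficients. This number grows so quickly that memory can limit an interpolation method before time does. We write $\Pi=\Pi_{m,n}$ for the space of these polynomials. A set of $N$ nodes is *generic* if its Vandermonde matrix $V_{m,n}(P)$ is regular.

**Problem 1 (PIP).** Given $m,n$ and access to the values of $f:\mathbb R^m\to\mathbb R$, select a generic set $P$ and output the monomial coefficients of the polynomial $Q\in\Pi$ that agrees with $f$ on $P$.

Hecht, Cheeseman, Hoffmann and Sbalzarini [12] treat this problem under the assumption that an evaluation of $f$ has unit cost. Their recursive decomposition along hyperplanes takes $O(N^2)$ time and $O(mN)$ storage. On subsets of tensor grids, near-linear time is possible if storage of order at least $N$ is available [13]. But the algorithm selects the nodes, may evaluate $f$ repeatedly, and may pass on each coefficient once it is known. It therefore need not hold $N$ numbers, and we ask what a smaller memory costs.

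For multiplication by a *fixed* matrix, such questions are classical. Tompa [16], Yesha [18] and Abrahamson [1] proved quadratic time–space lower bounds for the discrete Fourier transform and related problems, and Beame, Kornerup and Whitmeyer [3] extended them to quantum algorithms. These proofs use the ranks of submatrices of the given matrix. In the PIP the algorithm chooses the matrix, and in high dimension it can make it very sparse.

With freely chosen nodes, the cost of a *single* coefficient is understood. Pratt [15] showed that, for complex forms, the number of evaluations needed for one linear functional is a Waring rank. Carlini, Catalisano and Geramita [9] determined this rank for monomials. These results do not limit the sharing of evaluations between coefficients. To our knowledge, no time–storage lower bound was known for interpolation with free nodes.

We prove such a bound and construct algorithms that meet it. As in [1, 3], the output is write-only. Some such convention is necessary: if the output array may be used as free workspace, univariate interpolation takes near-linear time with $O(1)$ further registers [11].

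### 1.1. Outline

Section 2 states the results. Section 3 bounds the number of point values that can reproduce combinations of coefficients, and section 4 deduces the lower bound. Section 5 studies a generic set with a nearly sparsest possible inverse Vandermonde matrix. Sections 6 and 7 give the algorithms for fixed and for growing dimension. Section 8 extends the lower bound to finite fields and lists what remains open.

## 2. Main Results

**Definition 2.1.** An *algorithm with storage $S$* has registers $r\in\mathbb R^S$, initially zero, and a countable set of instructions of the forms
$$r\leftarrow\varphi(r),\qquad r_i\leftarrow f(\psi(r)),\qquad \text{print }(\alpha,r_i).$$
Here $\varphi,\psi$ are $C^1$ maps on open subsets of $\mathbb R^S$, and $\alpha$ is a multi-index. A *run* is a finite sequence of instructions, selected one at a time by an arbitrary, possibly random, rule.

This covers arithmetic, roots, exponentials, comparisons, rounding and adaptively chosen nodes. For the lower bound, discrete memory is free and only evaluations are counted. Our algorithms pay unit time for each arithmetic operation, square root, comparison and evaluation. Their storage includes all integer words, which have $O(\log N)$ bits.

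Let $0\in\mathbb N$ and $\Delta=\Delta_{m,n}=\{\alpha\in\mathbb N^m:|\alpha|\le n\}$. For $a\in\mathbb N$ and $0<\theta\le1$ put
$$w_\theta(a)=\big((a+1)^{1/\theta}-a^{1/\theta}\big)^\theta,\qquad w_0(a)=a+1 .$$
With $w_\theta(\alpha)=\prod_iw_\theta(\alpha_i)$, define
$$\Phi=\Phi(m,n,S)=\max_{0\le\theta\le1}\ S^{\theta-1}\sum_{\alpha\in\Delta}w_\theta(\alpha).$$
The values $\theta=1$ and $\theta=0$ contribute $N$ and $N(2m,n)/S$, respectively.

**Theorem 2.2 (Lower bound).** *Let $m,n,S\ge1$. Suppose that an algorithm with storage $S$ has, for every $f$ in a subset of $\Pi$ that is not Lebesgue null, a run that prints the coefficients of $f$ using at most $E$ evaluations. Then*
$$E\ \ge\ \frac{\Phi(m,n,S)}{4(1+\ln N)},\qquad\text{and, if } n\ge m,\qquad E\ \ge\ \frac{N^2}{4(4e)^{2m}S}.$$
*This holds for the monomial basis and for every triangular basis in the sense of section 3.*

Every algorithm for the PIP satisfies the hypothesis, since $Q=f$ for $f\in\Pi$.

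**Theorem 2.3 (Fixed dimension).** *For every fixed $m$ there is an algorithm that, given $n$ and $1\le S\le N$, solves the PIP with storage $O(S)$, with $O(N^2/S)$ evaluations, and in time $O\big((N^2/S)\log 2S\big)$.*

**Theorem 2.4 (Growing dimension).** *For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, for $m,n\ge n_0$ and $1\le S\le N$, each of the following takes time at most $\Phi N^\varepsilon$ and storage at most $SN^\varepsilon$:*

- *(i) computing the Newton coefficients of the interpolant of an arbitrary $f$ on the generic set $\Delta\subseteq\mathbb R^m$;*
- *(ii) computing the monomial coefficients of $f\in\Pi$, using at most $N(m+1,n)$ distinct nodes;*
- *(iii) solving the PIP, provided that $m\le\eta n$, or $n\le\eta m$, or $S\le N^{\varepsilon/2}$.*

Since $\Phi(m,n,SN^\varepsilon)\ge N^{-\varepsilon}\Phi(m,n,S)$, Theorems 2.2 and 2.4 determine the optimal exponent of $N$ in each of these cases.

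**Example 2.5.** Let $m=n\to\infty$, so that $N=4^{n-o(n)}$. With storage $N^{o(1)}$, the optimal time for the PIP is $(27/4)^{n+o(n)}=N^{1.377\ldots+o(1)}$. The term $\theta=\frac12$ of $\Phi$ is numerically about $N^{1.278}/\sqrt S$. For $S=N^{0.4}$, this exceeds both $N$ and $N(2m,n)/S$. Thus in high dimension the tradeoff is not described by the product of time and storage.

## 3. Coefficients and Point Evaluations

In this section the ground field is arbitrary. We write $\alpha\le\beta$ for the componentwise order and $\prec$ for the graded lexicographic order. A *lower set* is a finite subset of $\mathbb N^m$ that is closed downwards under $\le$. We put $\operatorname{vol}(\alpha)=\prod_i(\alpha_i+1)$. Counting pairs $\beta\le\alpha$ gives $\sum_{\alpha\in\Delta}\operatorname{vol}(\alpha)=N(2m,n)$.

The weight $w_\theta(a)$ is non-decreasing in $a$ and non-increasing in $\theta$. Hence $1\le w_\theta(\alpha)\le\operatorname{vol}(\alpha)\le N$ on $\Delta$.

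A basis $(Q_\alpha)_{\alpha\in\Delta}$ of $\Pi$ is *triangular* if the $\prec$-largest monomial of $Q_\alpha$ is $x^\alpha$. Examples are the monomials, the Newton bases of tensor grids, and products of Chebyshev polynomials. We denote the coefficient functionals of such a basis by $c_\alpha$, and evaluation at $p$ by $\delta_p$. For $A\subseteq\Delta$ and a finite point set $B$, let
$$k(A,B)=\dim\big(\operatorname{span}\{c_\alpha:\alpha\in A\}\cap\operatorname{span}\{\delta_p:p\in B\}\big).$$

The first lemma adapts the standard monomial, or footprint, argument; see [10].

**Lemma 3.1.** *There is a lower set $D$ with $|D|\le|B|$ and $|D\cap A|\ge k(A,B)$.*

*Proof.* Let $D$ consist of those $\alpha\in\Delta$ for which $x^\alpha$, as a function on $B$, is not a linear combination of the $x^\beta$ with $\beta\prec\alpha$. These monomials are independent on $B$, so $|D|\le|B|$. A linear relation can be multiplied by $x_i$, so $D$ is a lower set.

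By Gaussian elimination, the intersection has a basis of functionals $L=\sum_{\beta\in A}\lambda_\beta c_\beta$ whose $\prec$-least indices with nonzero coefficient are distinct. Let $\alpha$ be this index for one such $L$. Triangularity gives $L(x^\alpha)\ne0$ and $L(x^\beta)=0$ for $\beta\prec\alpha$. If $\alpha\notin D$, some polynomial $x^\alpha-\sum_{\beta\prec\alpha}r_\beta x^\beta\in\Pi$ vanishes on $B$. It is then annihilated by $L$, a contradiction. $\square$

The second lemma is a discrete form of the reversed Hölder inequality for monotone functions; compare [2].

**Lemma 3.2.** *Let $0\le\theta\le1$ and $\tau>0$. If a lower set $D$ contains $k\ge1$ indices with $w_\theta(\alpha)\ge\tau$, then $|D|\ge\tau k^\theta$.*

*Proof.* For $\theta=0$, use $|D|\ge\operatorname{vol}(\alpha)$. Otherwise put $r=1/\theta$. It suffices to show
$$\sum_{\alpha\in D}\prod_i\big((\alpha_i+1)^r-\alpha_i^r\big)\le|D|^r .$$
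We use induction on $m$, the case $m=0$ being trivial. The slices $\alpha_m=a$ of $D$ are lower sets of sizes $d_0\ge d_1\ge\cdots$. By induction, the left side is at most $\sum_a((a+1)^r-a^r)d_a^r$. Since $d_0+\dots+d_{a-1}\ge ad_a$, convexity of $t^r$ gives
$$((a+1)^r-a^r)\,d_a^r\le(d_0+\dots+d_a)^r-(d_0+\dots+d_{a-1})^r .$$
The right sides sum to $|D|^r$. $\square$

## 4. Lower Bound for the General PIP

We first show that $S$ registers can save at most $S$ dimensions, even when the operations are non-linear and the nodes depend on earlier values of $f$.

**Lemma 4.1.** *Under the hypothesis of Theorem 2.2 we have $E\ge N$, and there is a correct run with at most $E$ evaluations that has the following property. If a time interval prints the coefficients indexed by $A$ and evaluates $f$ on the set $B$, then $k(A,B)\ge|A|-S$.*

*Proof.* There are countably many finite instruction sequences. Hence one of them, with at most $E$ evaluations, is correct on a non-null set of inputs. This fixed sequence can be executed on an open set $\Omega\subseteq\Pi$, and the register contents at each time are $C^1$ functions of $f\in\Omega$.

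The inputs for which all printed values are correct form a relatively closed subset of $\Omega$ of positive measure. Let $f_0$ be a Lebesgue density point of this subset that belongs to it. A $C^1$ function vanishing on the subset has differential zero at $f_0$. Hence the value printed with index $\alpha$ has differential $c_\alpha$ at $f_0$.

Execute the sequence on $f_0$. Let $R_t\subseteq\Pi^*$ be the span of the differentials of the registers at time $t$, so $\dim R_t\le S$. An update or a print instruction gives $R_{t+1}\subseteq R_t$. An evaluation at $p=\psi(r(f_0))$ produces a value with differential
$$\delta_p+\nabla f_0(p)\cdot D\psi\cdot dr ,$$
so $R_{t+1}\subseteq R_t+\mathbb R\delta_p$. For an interval beginning at time $t$ it follows that
$$\operatorname{span}\{c_\alpha:\alpha\in A\}\subseteq R_t+\operatorname{span}\{\delta_p:p\in B\}.$$
Thus $k(A,B)\ge|A|-\dim R_t$. For the whole run we have $R_0=0$, which gives $E\ge N$. $\square$

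We now divide the run into phases, as in the method of Borodin and Cook [7].

*Proof of Theorem 2.2.* Fix $\theta$, and for $\tau>0$ let $C_\tau=\{\alpha\in\Delta:w_\theta(\alpha)\ge\tau\}$. We claim that
$$\tau\,|C_\tau|\,S^{\theta-1}\le4E. \tag{4.1}$$

Suppose $|C_\tau|\ge2S$. The run contains $\lfloor|C_\tau|/2S\rfloor\ge|C_\tau|/4S$ disjoint intervals, each printing a set $A$ of $2S$ indices from $C_\tau$. Lemma 4.1 gives $k(A,B)\ge S$ for each interval. By Lemmas 3.1 and 3.2, each contains at least $\tau S^\theta$ evaluations. This proves (4.1) in this case.

If $1\le|C_\tau|<2S$, Lemma 3.2 with $D=\Delta$ gives
$$\tau|C_\tau|S^{\theta-1}\le N\,(|C_\tau|/S)^{1-\theta}, \tag{4.2}$$
which is at most $2N\le2E$. So (4.1) always holds.

Since $1\le w_\theta\le N$ on $\Delta$,
$$\sum_{\alpha\in\Delta}w_\theta(\alpha)=|C_1|+\int_1^N|C_\tau|\,d\tau\le4ES^{1-\theta}(1+\ln N).$$
This is the first bound.

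For the second, take $\theta=0$ and $\tau=(n/2m)^m$. All indices with $\lfloor n/2m\rfloor\le\alpha_i\le\lfloor n/m\rfloor$ lie in $C_\tau$, and there are at least $\tau$ of them. For $n\ge m$ we have $N\le(2en/m)^m$, so
$$N(2m,n)\ \ge\ \tau|C_\tau|\ \ge\ (4e)^{-2m}N^2. \tag{4.3}$$
Now apply (4.1). $\square$

## 5. Generic Nodes with a Sparse Vandermonde Inverse

Fix $q>0$ with $q\ne1$. Let $P_{m,n}$ consist of the nodes
$$p_\gamma=\big(q^{\gamma_1},\,q^{\gamma_1+\gamma_2},\,\dots,\,q^{\gamma_1+\dots+\gamma_m}\big),\qquad\gamma\in\Delta .$$
This is a pencil lattice of the kind introduced by Lee and Phillips [14]. It also has the recursive form of [12, section 7]: the nodes with $\gamma_1=0$ are a copy of $P_{m-1,n}$ in the hyperplane $x_1=1$, and the others form $q\cdot P_{m,n-1}$. We thus use the freedom, allowed in [12], to scale the nodes differently on different hyperplanes.

As in the method of Ben-Or and Tiwari [4], geometric nodes let us exchange nodes and exponents. Put
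$$y_\alpha=\big(q^{\alpha_1+\dots+\alpha_m},\,q^{\alpha_2+\dots+\alpha_m},\,\dots,\,q^{\alpha_m}\big).$$
Then $p_\gamma^\alpha=y_\alpha^\gamma$. For $Q=\sum c_\alpha x^\alpha$ and $G=\sum G[\gamma]X^\gamma$ in $\Pi$, this gives
$$\sum_{\gamma\in\Delta}G[\gamma]\,Q(p_\gamma)=\sum_{\alpha\in\Delta}c_\alpha\,G(y_\alpha). \tag{5.1}$$

Write $\hat\alpha=(n-|\alpha|,\alpha_1,\dots,\alpha_m)$, with entries numbered from $0$. For $a\in\mathbb N^{m+1}$ define
$$G_a(X)=\prod_{i=0}^m\ \prod_{j=0}^{a_i-1}\big(X_i-q^jX_{i+1}\big),\qquad X_0:=q^n,\quad X_{m+1}:=1 .$$
Its degree is at most $|a|$. At $X=y_\alpha$ we have $X_i=q^{\hat\alpha_i}X_{i+1}$ for $0\le i\le m$. Therefore
$$G_a(y_\alpha)\ne0\iff\hat\alpha\ge a. \tag{5.2}$$
For $a=\hat\alpha$, only one term survives on the right of (5.1):
$$c_\alpha=\frac1{G_{\hat\alpha}(y_\alpha)}\sum_\gamma G_{\hat\alpha}[\gamma]\,Q(p_\gamma). \tag{5.3}$$
In particular, $P_{m,n}$ is generic.

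To expand $G_a$, let $H_b(X)=\prod_{j=0}^{b-1}(X-q^j)=\sum_{k\in\mathbb Z}h_b(k)X^k$. Then
$$G_a=\sum_{0\le k\le a}q^{nk_0}\prod_{i=0}^mh_{a_i}(k_i)\ \prod_{i=1}^mX_i^{\,k_i-k_{i-1}+a_{i-1}}. \tag{5.4}$$

**Theorem 5.1.** *For every generic set $P$, the matrix $V_{m,n}(P)^{-1}$ has at least $N(2m,n)$ nonzero entries. For $P=P_{m,n}$ it has at most $(m+1)N(2m,n)$.*

*Proof.* Row $\alpha$ expresses $c_\alpha$ as a combination of point evaluations. By Lemma 3.1 with $A=\{\alpha\}$, it has at least $\operatorname{vol}(\alpha)$ nonzero entries. Summing over $\alpha$ gives the lower bound.

The monomial in (5.4) is unchanged when $(1,\dots,1)$ is subtracted from $k$. So each monomial arises from some $k$ with a zero entry, and $G_a$ has at most $\sum_{i=0}^m\prod_{l\ne i}(a_l+1)$ monomials. For each $i$, the sum of this product over $|a|=n$ is $N(2m,n)$. Now use (5.3). $\square$

**Corollary 5.2.** *The PIP can be solved in time $(m+n)^{O(1)}N(2m,n)$ with storage $(m+n)^{O(1)}$.*

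*Proof.* Insert (5.4) into (5.3), with $Q(p_\gamma)=f(p_\gamma)$. For each $\alpha$, add the at most $(n+1)\operatorname{vol}(\alpha)$ terms one at a time. $\square$

## 6. Algorithm in Fixed Dimension

In this section constants may depend on $m$. The algorithm uses $G_a$ to reduce the PIP to problems that fit into memory. We need a fast solver for these, and a way to generate the coefficients of $G_a$ without storing them.

We use the following result of Bostan and Schost [8], with FFT multiplication. For a univariate polynomial of degree $<d$, the conversions between its values at $1,q,\dots,q^{d-1}$, its coefficients in the Newton basis $H_0,\dots,H_{d-1}$, and its monomial coefficients take time $O(d\log 2d)$. They consist of scalings and a bounded number of products, so they need storage $O(d)$.

**Lemma 6.1.** *Interpolation on $P_{m,n}$ takes time $O(N\log 2N)$ with storage $O(N)$.*

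*Proof.* The case $m=1$ is the cited result. For $m>1$, write $x=(x',x_m)$ and substitute $x_m=tx_{m-1}$. The node $p_\gamma$ corresponds to $x'=p_{\gamma'}$ and $t=q^{\gamma_m}$. Since $t^l$ is a combination of $H_0,\dots,H_l$,
$$Q(x',tx_{m-1})=\sum_{j=0}^nH_j(t)\,x_{m-1}^j\,g_j(x'),\qquad g_j\in\Pi_{m-1,n-j}.$$
For each $\gamma'$, Newton interpolation in $t$ gives $g_j(p_{\gamma'})$ for $j\le n-|\gamma'|$. Thus $g_j$ is known on $P_{m-1,n-j}$, and we compute it recursively.

The coefficient of each monomial $x'^\mu$ in $Q(x',tx_{m-1})$ is now known in Newton form, as a polynomial in $t$ of degree $\le\mu_{m-1}$. Converting these polynomials to monomial form yields the coefficients of $Q$. In the first and in the last step, the univariate problems have total length $N$. The bounds follow by induction on $m$. $\square$

**Lemma 6.2.** *Let $|a|\le n$ and $0\le\mu_1,\dots,\mu_{m-1}\le n$. The coefficients $G_a[\mu]$ for $\mu_m=0,1,\dots,n$ can be generated in this order in total time $O(n)$ with storage $O(1)$.*

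*Proof.* Comparing coefficients in the identity
$$(X-q^{b-1})H_b(qX)=q^b(X-q^{-1})H_b(X) \tag{6.1}$$
gives, for all $k\in\mathbb Z$,
$$(q^k-q^b)\,h_b(k)=q^{b-1}(q^{k+1}-1)\,h_b(k+1). \tag{6.2}$$
Put $t_i=\sum_{l=1}^i(\mu_l-a_{l-1})$ and $b=a_m$, and define
$$g(k)=q^{nk}\prod_{i=0}^{m-1}h_{a_i}(k+t_i),\qquad u_r(t)=\sum_kq^{rk}g(k)\,h_b(k+t)\quad(0\le r\le m).$$
By (5.4), $G_a[\mu]=u_0(t_m)$. Increasing $\mu_m$ by one increases $t_m$ by one and leaves $g$ unchanged.

The vector $u(t)$ can be computed directly in time $O(n)$ and storage $O(1)$. Indeed, the nonzero terms occupy an interval of at most $n+1$ values of $k$. By (6.2), the first term costs $O(n)$ and each further term costs $O(1)$. We show that $u(t+1)$ can almost always be obtained from $u(t)$ in constant time.

Take (6.2) at $k+t$, multiply by $q^{rk}g(k)$, and sum over $k$. For $0\le r<m$ this gives
$$q^{b-1}\big(q^{t+1}u_{r+1}(t+1)-u_r(t+1)\big)=q^tu_{r+1}(t)-q^bu_r(t). \tag{6.3}$$
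Multiplying the relations (6.2) for the factors of $g$ gives $U(q^k)g(k)=W(q^k)g(k+1)$, where
$$U(Y)=q^n\prod_{i=0}^{m-1}(q^{t_i}Y-q^{a_i}),\qquad W(Y)=\prod_{i=0}^{m-1}q^{a_i-1}(q^{t_i+1}Y-1).$$
Multiply this relation by $h_b(k+t+1)$ and sum over $k$. In terms of the coefficients $U_r,W_r$ of $U,W$, we obtain
$$\sum_{r=0}^mU_r\,u_r(t+1)=\sum_{r=0}^mW_r\,q^{-r}u_r(t). \tag{6.4}$$

Together, (6.3) and (6.4) are $m+1$ linear equations for $u(t+1)$. A solution of the homogeneous system satisfies $u_r=q^{-r(t+1)}u_0$ and $U(q^{-t-1})u_0=0$. The system is therefore regular for all but at most $m$ values of $t$. At these values, and at the start, we use the direct computation. $\square$

*Proof of Theorem 2.3.* Let $Q=\sum c_\alpha x^\alpha$ be the interpolant of $f$ on $P_{m,n}$. Put $\ell=\min(\lfloor S^{1/m}\rfloor,n)$, so that $\ell^m=\Theta(S)$. The cubes $a'+[0,\ell)^m$ with $a'\in(\ell\mathbb N)^m\cap\Delta$ cover $\Delta$, and there are $O(N/S)$ of them. It suffices to compute the coefficients in one cube with storage $O(S)$, with $O(N)$ evaluations, and in time $O(N\log2S)$.

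Set
$$s=\min\big(m(\ell-1),\,n-|a'|\big),\qquad a=(n-|a'|-s,\ a').$$
Then $|a|=n-s$ and $N(m,s)=O(S)$. The indices with $\hat\alpha\ge a$ are exactly $\alpha=a'+\beta$ with $\beta\in\Delta_{m,s}$. They include all indices of $\Delta$ in the cube. For $\nu\in\Delta_{m,s}$, apply (5.1) to $G_aX^\nu$. By (5.2),
$$\sum_\mu G_a[\mu]\,f(p_{\mu+\nu})=p_\nu^{a'}\,R(p_\nu),\qquad R(x):=\sum_{\beta\in\Delta_{m,s}}c_{a'+\beta}\,G_a(y_{a'+\beta})\,x^\beta. \tag{6.5}$$
The algorithm has three steps.

*Step 1: compute the left sides of (6.5).* Cover $\{0,\dots,n\}^m$ by $O(N/S)$ disjoint cubes of side $\ell$, and visit them column by column in the direction of $\mu_m$. Within a column, keep $\ell^{m-1}$ generators from Lemma 6.2 running. They supply all $G_a[\mu]$ in total time $O(N)$.

One cube contributes to the sums through an $m$-dimensional convolution of size $O(S)$, which costs $O(S\log2S)$. It needs $O(S)$ values $f(p_\gamma)$, whose nodes are obtained by successive multiplications. For $\gamma\notin\Delta$ we substitute zero. This does not affect (6.5), because $\deg G_a\le n-s$.

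*Step 2: interpolate $R$* on $P_{m,s}$ by Lemma 6.1.

*Step 3: divide by $G_a(y_{a'+\beta})$* and print the coefficients that belong to the cube. At $X=y_\alpha$ we have
$$G_a(X)=\prod_{i=0}^mX_{i+1}^{a_i}\,H_{a_i}(q^{\hat\alpha_i}).$$
By (6.1), the values $H_{a_i}(q^{a_i+j})$ for $0\le j\le s$ can be tabulated in time $O(n+s)$. The monomial factor is a geometric sequence in each $\beta_i$. So this step costs $O(n+S)$. $\square$

## 7. Algorithm in Growing Dimension

We write $\mathrm{poly}$ for a factor $(m+n)^{O(1)}$, whose exponent may depend on $\varepsilon$. Such a factor is $N^{o(1)}$ as $\min(m,n)\to\infty$.

For a function $F$ on $\Delta$, the coefficients of its interpolant in the Newton basis $\prod_ix_i(x_i-1)\cdots(x_i-\alpha_i+1)$ are the divided differences
$$d_\alpha(F)=\sum_{\gamma\le\alpha}F(\gamma)\prod_i\kappa(\alpha_i,\gamma_i),\qquad\kappa(a,g)=\frac{(-1)^{a-g}}{g!\,(a-g)!}. \tag{7.1}$$
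We set $\kappa(a,g)=0$ for $g>a$. We compute these sums in batches by a depth-first form of Yates's algorithm [17]; compare the split transforms of [6].

**Lemma 7.1.** *Let $A,\Gamma\subseteq\{0,\dots,n\}^m$, and let $\kappa$ take values in any commutative ring. Let $A_{\le i}$ be the set of prefixes $(\alpha_1,\dots,\alpha_i)$ of $A$, and $\Gamma_{\ge i}$ the set of suffixes $(\gamma_i,\dots,\gamma_m)$ of $\Gamma$. The sums*
$$\sum_{\gamma\in\Gamma}F(\gamma)\prod_i\kappa(\alpha_i,\gamma_i),\qquad\alpha\in A,$$
*can be computed in one pass over $\Gamma$, storing $O(m|A|)$ ring elements, with $O\big(\sum_i|A_{\le i}||\Gamma_{\ge i}|\big)$ ring operations.*

*Proof.* For a suffix $(\gamma_{i+1},\dots,\gamma_m)$, consider the table, indexed by $A_{\le i}$, of the sums $\sum F(\gamma)\prod_{l\le i}\kappa(\alpha_l,\gamma_l)$ over all $\gamma\in\Gamma$ with this suffix. Accumulate it from the tables of the suffixes $(\gamma_i,\dots,\gamma_m)$ that extend it, computing these recursively one after another. Each extension costs $|A_{\le i}|$ updates. Only one table per level is stored at any time. $\square$

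Put $\operatorname{vol}(A)=\prod_i(1+\max_{\alpha\in A}\alpha_i)$. For $A\subseteq\Delta$, let $\Gamma$ be the part of $\Delta$ in the smallest box $[0,u]$ containing $A$. Then $|A_{\le i}||\Gamma_{\ge i}|\le(n+1)\operatorname{vol}(A)$, so the $d_\alpha$ with $\alpha\in A$ are obtained in
$$\text{time }\ \mathrm{poly}\cdot\operatorname{vol}(A)\quad\text{and storage }\ \mathrm{poly}\cdot|A|. \tag{7.2}$$

We therefore need batches of small total volume. Let $Z_\theta(z)=\sum_{a\ge0}w_\theta(a)z^a$ for $0<z<1$. The next lemma uses random covering, as in rate–distortion theory [5].

**Lemma 7.2.** *Let $0<\theta\le1$, $b\ge1$ and $d\ge0$. The layer $\{\alpha\in\mathbb N^b:|\alpha|=d\}$ has a partition $\mathcal A$ such that, for all $0<z<1$,*
$$\sum_{A\in\mathcal A}\operatorname{vol}(A)\,|A|^{1-\theta}\le4(1+d/\theta)(b+d+1)\,z^{-d}Z_\theta(z)^b .$$

*Proof.* We take a partition minimizing the left side, so it suffices to treat each $z$ separately. Let $v=w_\theta^{1/\theta}$. Telescoping gives $\sum_{\alpha\le u}v(\alpha)=\operatorname{vol}(u)^{1/\theta}$.

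The sequence $g(a)=z^av(a)^{\theta-1}$ decreases to zero. Put $\lambda(a)=g(a)-g(a+1)\ge0$, and extend $g$ and $\lambda$ multiplicatively to $\mathbb N^b$. Then
$$\sum_{u\ge\alpha}\lambda(u)=g(\alpha),\qquad\sum_u\lambda(u)\operatorname{vol}(u)^{1/\theta}=\sum_\alpha g(\alpha)v(\alpha)=Z_\theta(z)^b. \tag{7.3}$$

On the layer, $1\le v\le2^{d/\theta}$. Split it into at most $1+d/\theta$ classes of the form $V\le v<2V$, and fix one class. On it, $g\ge g_0:=z^dV^{\theta-1}/2$. Let $L=b+d+1$, and select each $u\in\mathbb N^b$ independently with probability $1-\exp(-L\lambda(u)/g_0)$.

By (7.3), a given $\alpha$ in the class has no selected $u\ge\alpha$ with probability at most $e^{-L}$. The layer has at most $2^{b+d}$ elements. So with probability greater than $\frac12$, every $\alpha$ in the class can be assigned to a selected $u\ge\alpha$.

The set $A$ assigned to $u$ satisfies $|A|\le\operatorname{vol}(u)^{1/\theta}/V$. Hence
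$$\operatorname{vol}(A)|A|^{1-\theta}\le\operatorname{vol}(u)^{1/\theta}V^{\theta-1}.$$
By (7.3), the expected sum of the right side over the selected $u$ is at most $2Lz^{-d}Z_\theta(z)^b$. By Markov's inequality, the sum is at most twice this with probability at least $\frac12$. Some selection has both properties. Summing over the classes finishes the proof. $\square$

**Lemma 7.3.** *Fix $0<\eta<1$ and put $z_*=1/(1+\eta)$. If $m$ is large, $\eta\le n/m\le1/\eta$ and $0\le\theta\le1$, then there is $z\in(0,z_*]$ with*
$$z^{-n}Z_\theta(z)^m\le e^{O(m^{2/3})}\sum_{\alpha\in\Delta}w_\theta(\alpha).$$
*The implied constant depends only on $\eta$.*

*Proof.* Let $\xi$ take the value $a$ with probability $w_\theta(a)z^a/Z_\theta(z)$. Its mean is continuous in $z$. Since $w_\theta$ is non-decreasing and $1\le w_\theta(a)\le a+1$,
$$\frac z{1-z}\le\mathbb E\xi\le\frac{2z}{(1-z)^3}.$$
Choose $z$ with $m\,\mathbb E\xi=n-m^{2/3}$. Then $z\le z_*$, $z$ is bounded away from zero, and $\xi$ has bounded variance. By Chebyshev's inequality, a sum of $m$ independent copies lies in $[n-2m^{2/3},n]$ with probability at least $\frac12$. Thus
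$$\tfrac12Z_\theta(z)^m\le z^{\,n-2m^{2/3}}\sum_{\alpha\in\Delta}w_\theta(\alpha).\qquad\square$$

*Proof of Theorem 2.4.* A solution of the PIP also solves (ii). If $S\le N^{\varepsilon/2}$, then $N(2m,n)\le\Phi N^{\varepsilon/2}$, so Corollary 5.2 proves (iii) under this condition. For the other assertions we distinguish three cases. The first two determine $\eta$.

*Case 1: $n\le\eta m$.* Here $N\ge\eta^{-n}$. For small $\eta$ we get $N(2m,n)\le2^nN\le\Phi N^{\varepsilon/2}$. Use Corollary 5.2 for (ii) and (iii). For (i), evaluate (7.1) term by term.

*Case 2: $m\le\eta n$.* Let $\ell=\lfloor\min(S^{1/m},n/m)\rfloor$. From $(n/m)^m\le N\le(2en/m)^m$ we get $\ell\ge S^{1/m}/(4e)$. As batches, take the intersections of $\Delta$ with the cubes of side $\ell$ whose corners lie in $(\ell\mathbb N)^m$. Their number is
$$N(m,\lfloor n/\ell\rfloor)\le\Big(\frac{2en}{\ell m}\Big)^m\le(8e^2)^m\frac NS .$$
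Apply Lemma 7.1 with $\Gamma=\Delta$. Since $N(j+1,n)\ge\ell N(j,n)$ for $j<m$, we have
$$|A_{\le i}||\Gamma_{\ge i}|\le\ell^iN(m-i+1,n)\le\ell N .$$
The total time is $\mathrm{poly}\cdot e^{O(m)}N^2/S$, which is $\mathrm{poly}\cdot e^{O(m)}\Phi$ by (4.3). As $N\ge\eta^{-m}$, the factor $e^{O(m)}$ is at most $N^{\varepsilon/2}$ for small $\eta$. This proves (i).

For (iii), let $\sigma(j,a)$ be the coefficient of $x^a$ in $x(x-1)\cdots(x-j+1)$. The interpolant on $\Delta$ has the monomial coefficients $c_\alpha=\sum_{\beta\in\Delta}d_\beta(f)\prod_i\sigma(\beta_i,\alpha_i)$. Run the same algorithm over the ring $\mathbb R[\zeta]/(\zeta^{n+1})$, with $\kappa(a,g)$ replaced by
$$\sum_{j=0}^n\sigma(j,a)\,\kappa(j,g)\,\zeta^j .$$
The truncation enforces $|\beta|\le n$, so $c_\alpha$ is the sum of the coefficients of the result for $\alpha$. Each ring operation costs $\mathrm{poly}$.

*Case 3: $\eta\le n/m\le1/\eta$.* We must prove (i) and (ii).

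*Partitions of one block.* Put $\varepsilon'=\varepsilon\eta/10$, $J=\lceil1/\varepsilon'\rceil$ and $\theta_j=j/J$. Choose an integer $K$ with $z_*^{K/2}\le(1-\sqrt{z_*})^2$. For all $b$ and $z\le z_*$,
$$\sum_{\alpha\in\mathbb N^b,\ |\alpha|>Kb}z^{|\alpha|}\operatorname{vol}(\alpha)\le z^{Kb/2}(1-\sqrt z)^{-2b}\le1 .$$
Define partitions $\mathcal A_0,\dots,\mathcal A_J$ of $\mathbb N^b$ as follows. The partition $\mathcal A_0$ consists of singletons. For $j\ge1$, use Lemma 7.2 with $\theta_j$ on the layers $d\le Kb$, and singletons on the other layers. Each part $A$ lies in a single layer, whose degree we call $\deg A$. Fix $b$ so large that $e^{\varepsilon'b}$ dominates the polynomial factors. Then
$$\sum_{A\in\mathcal A_j}z^{\deg A}\operatorname{vol}(A)|A|^{1-\theta_j}\le e^{\varepsilon'b}Z_{\theta_j}(z)^b\qquad(0\le j\le J,\ z\le z_*). \tag{7.4}$$
All parts have at most $M=N(b,Kb)$ elements. The partitions are described by finite tables that depend only on $\varepsilon$.

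*Batches.* Let $m'$ be the multiple of $b$ with $m<m'\le m+b$, and split the $m'$ coordinates into blocks of length $b$. Begin with $\mathcal A_0$ on every block. Switch the blocks to $\mathcal A_1$ one at a time, then to $\mathcal A_2$, and so on up to $\mathcal A_J$. At each of these $O(m)$ stages, the products of parts with total degree at most $n$ partition $\Delta_{m',n}$ into *batches*.

At a given stage, let $j$ be the smallest index in use. Call a batch $A$ *admissible* if
$$|A|\le S\qquad\text{and}\qquad(M|A|/S)^{1-\theta_j}\ge1 .$$
Every $\alpha\in\Delta_{m',n}$ lies in an admissible batch. Indeed, its batch starts with one element and grows by a factor of at most $M$ per stage. If its size ever exceeds $S$, take the stage before this first happens. Otherwise take the last stage, where $\theta_J=1$. We call this the stage of $\alpha$.

The algorithm processes all admissible batches by (7.2), and reports $d_\alpha$ only at the stage of $\alpha$. It finds the batches by running through $\Delta_{m',n}$ and keeping the indices that come first in their batch. This search costs $\mathrm{poly}\cdot N$, and $N\le\Phi$. The storage is $\mathrm{poly}\cdot S$.

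*Total volume.* Consider an admissible batch $A=\prod_kA_k$, where block $k$ uses the parameter $\theta(k)\in\{\theta_j,\theta_{j+1}\}$. Since $|A|^{1/J}\le N^{\varepsilon'}$ and $\deg A\le n$,
$$\operatorname{vol}(A)\le MN^{\varepsilon'}S^{\theta_j-1}z^{-n}\prod_kz^{\deg A_k}\operatorname{vol}(A_k)|A_k|^{1-\theta(k)}.$$
Sum over the admissible batches of the stage, using (7.4) and $Z_{\theta(k)}\le Z_{\theta_j}$. Then choose $z$ by Lemma 7.3. This gives
$$\sum_A\operatorname{vol}(A)\le MN^{\varepsilon'}e^{\varepsilon'm'}S^{\theta_j-1}z^{-n}Z_{\theta_j}(z)^{m'}\le N^{\varepsilon'}e^{\varepsilon'm+O(m^{2/3})}\,\Phi .$$
Since $N\ge2^{\eta m}$, the right side is at most $\Phi N^{\varepsilon/4+o(1)}$. So all divided differences of a function $F$ on $\Delta_{m',n}$ are computed within the stated bounds.

*Choice of $F$.* For (i), take $F(\gamma)=f(\gamma_1,\dots,\gamma_m)$ and print $d_{(\alpha,0,\dots,0)}(F)$. For (ii), take
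$$F(\gamma)=(1+\gamma_{m+1})^n\,f\Big(\frac{\gamma_1}{1+\gamma_{m+1}},\dots,\frac{\gamma_m}{1+\gamma_{m+1}}\Big).$$
This is a polynomial of degree $\le n$ whose part of degree $n$ is the homogenization of $f$. Its Newton and monomial coefficients agree in degree $n$, so $c_\alpha=d_{(\alpha,\,n-|\alpha|,\,0,\dots,0)}(F)$. At most $N(m+1,n)$ distinct nodes occur. $\square$

## 8. Discussion and Conclusions

### 8.1. Summary

In fixed dimension, the bounds of [12] give a time–storage product of $O(N^3)$. In our model the optimal product is $\Theta(N^2)$, and it is attained with constant storage on a node set of the type considered in [12]. Adaptive nodes, additional nodes, randomization and a change of triangular basis cannot lower it. In growing dimension, $\Phi$ takes the place of $N^2/S$ in the cases listed in Theorem 2.4.

### 8.2. Generalizations

Definition 2.1 requires differentiability in order to prevent many real numbers from being packed into one register. Over a finite field $\mathbb F$, the setting of the secret-sharing application mentioned in [12], no restriction on the operations is needed.

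A *branching program* is a directed graph with a start vertex. Each non-terminal vertex evaluates $f$ at a point of $\mathbb F^m$ and has one outgoing edge for each answer. Edges may print coefficients.

**Theorem 8.1.** *Suppose that a branching program with at most $|\mathbb F|^S$ vertices prints exactly the coefficients of $f$, using at most $E$ evaluations, for at least half of all $f\in\Pi$ over $\mathbb F$. Then $E\ge\Phi(m,n,S)/(16(1+\ln N))$.*

*Proof.* Counting answer sequences gives $E\ge N-1\ge N/2$. Put $S'=S+1$. By the integration in section 4, it suffices to show $\tau|C_\tau|S'^{\,\theta-1}\le8E$. This is clear if $\tau S'^{\,\theta}\le1$. It follows from (4.2), with $S'$ in place of $S$, if $|C_\tau|<4S'$.

Otherwise, let $t$ be the largest integer less than $\tau S'^{\,\theta}$, so that $t\ge\tau S'^{\,\theta}/2$. Run at most $t$ steps from a fixed vertex on a uniformly random $f$, and condition on the answers. Then $f$ is uniform on a coset of the polynomials vanishing on a set $B$ with $|B|\le t$.

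Suppose these steps print values for a set $A$ of $2S'$ indices in $C_\tau$. Lemmas 3.1 and 3.2 give $k(A,B)<S'$. Hence $(c_\alpha(f))_{\alpha\in A}$ is uniform on an affine space of dimension at least $S+2$, and the printed values are all correct with probability at most $|\mathbb F|^{-S-2}$.

By a union bound over the vertices, at most a quarter of all inputs admit such a correct segment. So on some correctly processed input, every $t$ consecutive steps print fewer than $2S'$ indices of $C_\tau$. Thus $|C_\tau|\le2S'(E/t+1)$, which gives
$$E\ge\frac{t\,|C_\tau|}{4S'}\ge\frac18\,\tau|C_\tau|S'^{\,\theta-1}.\qquad\square$$

### 8.3. Remaining Problems

One case of the PIP is not settled here: $m$ and $n$ proportional, with storage a positive power of $N$. There we attain $\Phi$ either with exactly $N$ nodes and Newton coefficients, or with monomial coefficients and up to $N(m+1,n)$ nodes for a polynomial $f$. We do not know whether demanding both exactly $N$ nodes and monomial coefficients increases the exponent.

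We also do not know whether the factor $\log2S$ in the time bound of Theorem 2.3 can be removed. Finally, our algorithms are analyzed in exact arithmetic, and we make no claim about their numerical stability.
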